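# Logarithmic last-iterate rates of the subgradient extragradient method with two step sizes for monotone variational inequalities and nonexpansive fixed point problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guo, Cai and Tan proposed a self-adaptive inertial subgradient extragradient method, with step sizes $\tau_n/\eta$ and $\tau_n$, for finding a solution of a variational inequality that is also a fixed point of a mapping $T$. We study the residual of its last iterate when the operator is monotone and Lipschitz continuous and $T$ is nonexpansive. The relaxation is fixed, the anchoring weights are $O(1/n)$ and the inertial terms are $O(1/n^2)$. If the step sizes are eventually constant, or converge at a polynomial rate, the residual is $O((\log n)^{-\nu})$, where $\nu$ is an explicit function of $\eta$ and of the tolerance $\mu$ in the step size rule. Infinite-dimensional examples show that $\nu$ cannot be increased. For fixed $\mu$, every $\eta<1$ gives a smaller exponent than $\eta=1$. Polynomial rates fail even without constraints and for arbitrarily small Lipschitz constants. They therefore also fail for the classical methods of Nadezhkina–Takahashi and Censor–Gibali–Reich.

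**MSC:** 47H05, 47H09, 47J25, 65K15

**Keywords:** Convergence rate; Subgradient extragradient method; Fixed point; Monotone operator; Nonexpansive mapping

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $\mathcal H$, and let $F,T:\mathcal H\to\mathcal H$. We write $\mathrm{VI}(C,F)$ for the set of points $p\in C$ such that
$$\langle Fp,x-p\rangle\ge0,\quad\forall x\in C,$$
and $\mathrm{Fix}(T)$ for the set of fixed points of $T$. The points of $\mathrm{VI}(C,F)\cap\mathrm{Fix}(T)$ are the zeros of the residual
$$\mathrm{res}(x):=\|x-P_C(x-Fx)\|+\|x-Tx\|.$$
This paper asks how fast the residual decreases along extragradient methods for the common solution problem.

Suppose that $F$ is monotone and $L$-Lipschitz continuous and that $T$ is nonexpansive. Nadezhkina and Takahashi [1] combined Korpelevich's extragradient step [2] with a Mann step:
$$t_n=P_C(x_n-\tau Fx_n),\qquad x_{n+1}=(1-\beta)x_n+\beta\,TP_C(x_n-\tau Ft_n),\tag{1}$$
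where $\tau<1/L$ and $\beta\in(0,1)$. Censor, Gibali and Reich [3] replaced the second projection by a projection onto a half-space. Anchored and inertial versions followed [4,5].

Recently, Guo, Cai and Tan [6] introduced Algorithm 1 below. It uses a step $\tau_n/\eta$ in the first projection and a step $\tau_n$ in the second, and it adapts $\tau_n$ by a test with tolerance $\mu<\eta\le1$. In their experiments, all with $T=I$, unequal steps perform better than equal ones. Their analysis gives no rate.

For each problem on its own, the last iterate has a polynomial rate. The extragradient method has residual $O(n^{-1/2})$ [7,8], and a parameter-free variant retains this rate [9]. The Mann iteration also has residual $O(n^{-1/2})$ [10]. Anchored methods reach $O(1/n)$ [11,12]. For the common solution problem, the usual Fejér inequality gives $O(n^{-1/2})$ for the *best* of the first $n$ iterates. We know of no earlier rate for the *last* iterate without an error bound or a similar assumption.

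It is thus natural to ask whether a polynomial rate survives when $T$ is present, and how the rate depends on $\eta$. Put
$$\delta=\sqrt{(1-\mu)^2-(1-\eta)^2},\qquad \sigma=\sqrt{\frac{1-\delta}{1+\delta}},\qquad \nu=\log_2\frac1\sigma .\tag{2}$$
For monotone Lipschitz $F$, nonexpansive $T$ and the parameters in Condition 3 below, we prove the following.

- If $\{\tau_n\}$ is eventually constant, or converges at a polynomial rate, then $\mathrm{res}(x_n)=O((\log n)^{-\nu})$. For general $\{\tau_n\}$, the bound also involves the variation of the step sizes (Theorem 1).
- In infinite dimension, $\nu$ cannot be increased, even when $C$ is a half-space and the step size never changes (Theorem 3(a)).
- In infinite dimension, the residual can exceed a negative power of $\log n$ infinitely often even when $C=\mathcal H$ and $\tau_1L$ is arbitrarily small (Theorem 3(b)). This covers (1).

Some ingredients have earlier sources. Lemma 4 reads an extragradient step as a proximal step with relative error, as in [13,14]. Summing two-point inequalities with weights, and building examples by extending prescribed values, are the basic devices of performance estimation [15]. Our examples use the fact that the extragradient map of a nonlinear monotone operator need not be nonexpansive, which is closely related to the failure of cocoercivity found in [7].

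## 2. Preliminaries

For $x,y\in\mathcal H$ and $\beta\in\mathbb R$,
$$\|(1-\beta)x+\beta y\|^2=(1-\beta)\|x\|^2+\beta\|y\|^2-\beta(1-\beta)\|x-y\|^2.\tag{3}$$
A mapping $F$ is $c$-strongly monotone if $\langle Fx-Fy,x-y\rangle\ge c\|x-y\|^2$ for all $x,y$, and monotone if this holds with $c=0$. A mapping is nonexpansive if it is $1$-Lipschitz continuous.

We write $N_C$ for the normal cone. Thus $t=P_Cx$ if and only if $x-t\in N_C(t)$. If $F$ is monotone, then $F+N_C$ is monotone and its zeros form $\mathrm{VI}(C,F)$. Complex Hilbert spaces are regarded as real ones, and $\mathrm i$ is the imaginary unit.

**Lemma 1** ([16]). *For $x\in\mathcal H$ and $\gamma>0$,*
$$\min\{1,\gamma\}\|x-P_C(x-Fx)\|\le\|x-P_C(x-\gamma Fx)\|\le\max\{1,\gamma\}\|x-P_C(x-Fx)\|.$$

**Lemma 2** (Kirszbraun–Valentine [17]). *Every nonexpansive mapping from a subset of $\mathcal H$ into $\mathcal H$ has a nonexpansive extension to $\mathcal H$.*

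## 3. Main results

We work under the following assumptions.

**Condition 1.** $F:\mathcal H\to\mathcal H$ is monotone and $L$-Lipschitz continuous, and $T:\mathcal H\to\mathcal H$ is nonexpansive.

**Condition 2.** $C$ is closed and convex, and $\mathrm{VI}(C,F)\cap\mathrm{Fix}(T)\ne\emptyset$.

**Condition 3.** $0<\mu<\eta\le1$, $\beta\in(0,1)$, $\theta\ge0$, and
$$\alpha_n\in[0,1),\quad\alpha_n=O(1/n),\qquad\beta_n=\beta(1-\alpha_n),\qquad0\le\epsilon_n=O(1/n^2).$$

Condition 3 covers the parameters in Examples 1–4 and 6 of [6]. It also allows $\alpha_n=\epsilon_n=\theta=0$.

**Algorithm 1** ([6, Algorithm 2 and Remark 1]).

**Initialization:** Choose $\tau_1>0$ and $x_0,x_1\in\mathcal H$. For $n\ge1$, perform the following steps.

**Step 1.** Put $w_n=x_n+\theta_n(x_n-x_{n-1})$, where $\theta_n=\min\{\theta,\epsilon_n/\|x_n-x_{n-1}\|\}$, or $\theta_n=\theta$ if $x_n=x_{n-1}$.

**Step 2.** Put
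$$t_n=P_C\Big(w_n-\frac{\tau_n}{\eta}Fw_n\Big),\qquad z_n=P_{T_n}(w_n-\tau_nFt_n),$$
where $T_n=\{x:\langle w_n-\frac{\tau_n}\eta Fw_n-t_n,x-t_n\rangle\le0\}$. If $\langle Fw_n-Ft_n,z_n-t_n\rangle>0$, put
$$\tau_{n+1}=\min\Big\{\tau_n,\ \mu\frac{\|w_n-t_n\|^2+\|z_n-t_n\|^2}{2\langle Fw_n-Ft_n,z_n-t_n\rangle}\Big\}.\tag{4}$$
Otherwise put $\tau_{n+1}=\tau_n$.

**Step 3.** Put $x_{n+1}=(1-\alpha_n-\beta_n)w_n+\beta_nTz_n$.

**Lemma 3** ([6, Lemma 7]). *If $F$ is $L$-Lipschitz continuous, then $\{\tau_n\}$ is non-increasing and $\tau_n\ge\min\{\tau_1,\mu/L\}$. In particular, it is constant if $\tau_1\le\mu/L$.*

### 3.1. The upper bound

We first choose coordinates that diagonalize the test (4). Let $\lambda=\sqrt{(2-\mu-\eta)/(\eta-\mu)}$, so that $\delta\lambda=2-\mu-\eta$ and $\delta/\lambda=\eta-\mu$. To vectors $u,v$ we associate
$$a=\frac{(u+v)+\lambda(u-v)}{2\sqrt\lambda},\qquad b=\frac{(u+v)-\lambda(u-v)}{2\sqrt\lambda}.$$
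This linear change of variables is invertible. Expansion gives $\|a\|^2-\|b\|^2=\|u\|^2-\|v\|^2$ and
$$(1+\delta)\|b\|^2-(1-\delta)\|a\|^2=2\|v\|^2-2(1-\eta)\langle u,v\rangle-\mu(\|u\|^2+\|v\|^2).\tag{5}$$
Let $a_n,b_n$ correspond to $u_n=w_n-t_n$ and $v_n=z_n-t_n$.

**Lemma 4.** *Under Conditions 1–3, we have $(w_n-z_n)/\tau_n\in Ft_n+N_C(t_n)$ and*
$$\|b_n\|^2\le\sigma^2\|a_n\|^2+\Big(\frac{\tau_n}{\tau_{n+1}}-1\Big)(\|u_n\|^2+\|v_n\|^2).\tag{6}$$

**Proof.** The vector $w_n-\tau_nFt_n-z_n$ is a nonnegative multiple of $w_n-\frac{\tau_n}\eta Fw_n-t_n\in N_C(t_n)$. This proves the inclusion.

Since $t_n\in T_n$, the definition of $z_n$ gives $\|v_n\|^2\le\langle u_n,v_n\rangle-\tau_n\langle Ft_n,v_n\rangle$. Since $z_n\in T_n$, we have $\eta\langle u_n,v_n\rangle\le\tau_n\langle Fw_n,v_n\rangle$. Hence, by (4),
$$2\|v_n\|^2-2(1-\eta)\langle u_n,v_n\rangle\le2\tau_n\langle Fw_n-Ft_n,v_n\rangle\le\frac{\mu\tau_n}{\tau_{n+1}}(\|u_n\|^2+\|v_n\|^2).$$
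Now (5) yields (6). □

The next lemma compares the last $r$ steps with a window of somewhat more than $r^2$ steps.

**Lemma 5.** *Let $r,m,N$ be positive integers with $r\le m$ and $N\ge2m^2$, and let $\Gamma,\varepsilon\ge0$. Suppose that Hilbert space valued sequences $\{w_k\}$, $\{A_k\}$, $\{B_k\}$ satisfy, for $1\le i,j\le N$,*
$$\|w_{i+1}-w_{j+1}\|^2\le\|w_i-w_j\|^2-\|A_i-A_j\|^2+\|B_i-B_j\|^2+\varepsilon,\tag{7}$$
$$\|B_i\|^2\le\sigma^2\|A_i\|^2+\varepsilon,\qquad\|w_{i+1}-w_i\|^2\le\Gamma\|A_i\|^2+\varepsilon.\tag{8}$$
*Then, with $E=(\sum_{k=1}^N\|A_k\|^2)^{1/2}$,*
$$\Big(\sum_{k=N-r+1}^N\|A_k\|^2\Big)^{1/2}\le\Big(\sigma+\sqrt{\frac{2\Gamma m^2}N}+\sqrt{\frac{2r}m}\Big)E+\sqrt{3N\varepsilon}.$$

**Proof.** Put $D_k=w_{k+1}-w_k$ and $S=\sum_{k=1}^N\|D_k\|^2\le\Gamma E^2+N\varepsilon$. Let $s-1$ be the smallest maximizer of
$$l\mapsto\sum_{k=1}^l\|D_k\|^2-\frac{2Sl}N,\qquad 0\le l\le N.$$
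This function vanishes at $0$ and is nonpositive for $l\ge N/2$. Thus $s-1<N/2$, and
$$\frac1{l-s+1}\sum_{k=s}^l\|D_k\|^2\le\frac{2S}N,\qquad s\le l\le N.\tag{9}$$

From now on, sequences are indexed by $\{s,\dots,N\}$, which has more than $m$ elements, and carry the $\ell^2$ inner product. Put $\nabla y_k=y_{k+1}-y_k$ for $s\le k<N$, and $\nabla y_{s-1}=\nabla y_N=0$. Define
$$(\mathcal Ly)_k=\nabla y_{k-1}-\nabla y_k,\qquad K=(I+m^2\mathcal L)^{-1}.$$
The matrix $K$ is symmetric, has row sums $1$, and satisfies $0\preceq K\preceq I$. Its entries are nonnegative by the minimum principle. We need two further properties.

First, let $y$ be the $j$th column of $K$. Then $y_j=\|y\|^2+m^2\|\nabla y\|^2$. Comparing $y_j^2$ with $\min_ky_k^2$, we obtain
$$y_j^2\le\frac{\|y\|^2}m+2\|y\|\|\nabla y\|\le\frac2my_j.$$
Hence $(K^2)_{jj}\le K_{jj}\le2/m$, and the Cauchy–Schwarz inequality gives
$$\|(KA)_j\|^2\le 2E^2/m.\tag{10}$$

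Second, let $y$ be the column with index $s$. Summing its defining equations over the indices larger than $k$ gives $m^2\nabla y_k=-\sum_{l>k}y_l\le0$. So $y$ is a non-increasing probability vector, and hence a convex combination of uniform distributions on sets $\{s,\dots,l\}$. For $H=KD$, convexity and (9) give
$$\|H_s\|^2\le2S/N.\tag{11}$$

Consider the quadratic form
$$Q(X)=\langle X,(I-K)X\rangle=\frac12\sum_{i,j}K_{ij}\|X_i-X_j\|^2.$$
We have $(I-K)D=m^2\mathcal LH$. Consequently,
$$D_k+D_{k+1}=H_k+H_{k+1}+m^2(\nabla H_{k-1}-\nabla H_{k+1}).$$
Summation by parts and telescoping yield
$$Q(w+D)-Q(w)=m^2\sum_{k=s}^{N-1}\langle D_k+D_{k+1},\nabla H_k\rangle=m^2(\|H_N\|^2-\|H_s\|^2).$$
Multiply (7) by $K_{ij}/2$ and sum. Using (8) and (11), we get
$$Q(A)\le Q(B)+m^2\|H_s\|^2+\frac{N\varepsilon}2\le\Big(\sigma^2+\frac{2\Gamma m^2}N\Big)E^2+3N\varepsilon.$$
Finally, $\|A-KA\|^2\le Q(A)$ because $(I-K)^2\preceq I-K$. Write $A=(A-KA)+KA$ on the last $r$ indices and apply (10). □

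**Theorem 1.** *Assume that Conditions 1–3 hold, and let $\{x_n\}$ be generated by Algorithm 1. Put $\Delta_n=\frac1n+\tau_{\lceil n/2\rceil}-\tau_{n+1}$. Then $\Delta_n\to0$ and*
$$\mathrm{res}(x_n)=O\big((\log(1/\Delta_n))^{-\nu}\big).$$
*In particular, if $\tau_n-\lim_k\tau_k=O(n^{-c})$ for some $c>0$, then*
$$\mathrm{res}(x_n)=O\big((\log n)^{-\nu}\big).$$

**Proof.** By Lemma 3, $\Delta_n\to0$ and $\tau_n/\tau_{n+1}\to1$. Fix $p\in\mathrm{VI}(C,F)\cap\mathrm{Fix}(T)$. Below, $n$ is large and $M$ denotes constants independent of $n$. Put
$$y_n=(1-\beta)w_n+\beta Tz_n,\qquad A_n=\big(\sqrt\beta\,a_n,\sqrt{\beta(1-\beta)}\,(w_n-Tz_n)\big),\qquad B_n=\sqrt\beta\,b_n.$$
Then $x_{n+1}=(1-\alpha_n)y_n$. The proof consists of three claims.

**Claim 1.** *The iterates are bounded, $\|w_{n+1}-y_n\|\le M/n$, and*
$$\sum_{k=\lceil n/2\rceil}^n\|A_k\|^2\le M,\qquad\mathrm{res}(x_n)\le M(\|A_n\|+n^{-2}).\tag{12}$$

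By (6), $\|b_n\|^2\le\frac{1+\sigma^2}2\|a_n\|^2$ for large $n$. Lemma 4 and monotonicity give $\langle w_n-z_n,t_n-p\rangle\ge0$, so
$$\|z_n-p\|^2\le\|w_n-p\|^2-\|a_n\|^2+\|b_n\|^2.$$
By (3),
$$\|y_n-p\|^2\le\|w_n-p\|^2-\tfrac{1-\sigma^2}2\|A_n\|^2.\tag{13}$$
Therefore $\|w_{n+1}-p\|\le\max\{\|w_n-p\|,\|p\|\}+\epsilon_{n+1}$. Since $\sum\epsilon_n<\infty$, the sequence $\{w_n\}$ is bounded, and so are the other iterates. It follows that
$$\|w_{n+1}-y_n\|\le\alpha_n\|y_n\|+\epsilon_{n+1}\le M/n.$$
Summing (13) now gives the first part of (12).

Next, $\|u_n\|+\|v_n\|\le M\|A_n\|$ and $\|w_n-Tw_n\|\le\|w_n-Tz_n\|+\|u_n-v_n\|$. By Lemmas 1 and 3, $\mathrm{res}(w_n)\le M\|A_n\|$. The second part of (12) follows because $\mathrm{res}$ is Lipschitz continuous and $\|w_n-x_n\|\le\epsilon_n$.

**Claim 2.** *Inequalities (7) and (8) hold for $\lceil n/2\rceil\le i,j\le n$, with $\Gamma=2\beta/(1-\beta)$ and $\varepsilon=M\Delta_n$.*

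By Lemma 4, monotonicity, boundedness and $|\tau_i-\tau_j|\le\Delta_n$,
$$\langle(w_i-z_i)-(w_j-z_j),t_i-t_j\rangle\ge-M\Delta_n.$$
Writing $w_k=t_k+u_k$ and $z_k=t_k+v_k$, we deduce that
$$\|z_i-z_j\|^2\le\|w_i-w_j\|^2-\|a_i-a_j\|^2+\|b_i-b_j\|^2+M\Delta_n.$$
Since $T$ is nonexpansive, (3) gives (7) with $y_i,y_j$ in place of $w_{i+1},w_{j+1}$. By Claim 1, passing to $w_{i+1},w_{j+1}$ costs at most $M/n$. The inequalities (8) follow from (6), Claim 1 and $y_i-w_i=\beta(Tz_i-w_i)$.

**Claim 3.** $\|A_n\|\le M(\log(1/\Delta_n))^{-\nu}$.

Define $r_0=1$, $m_j=4^jr_j$ and $r_{j+1}=2\cdot4^jm_j^2$. By induction, $\log_2r_j=7\cdot2^j-6j-7$. Let $J$ be the largest integer with $7\cdot2^J\le\frac12\log_2(1/\Delta_n)$. Then $r_J\le\Delta_n^{-1/2}\le\sqrt n$.

Put $E_j=(\sum_{k=n-r_j+1}^n\|A_k\|^2)^{1/2}$. By Claim 2 and Lemma 5,
$$E_j\le\big(\sigma+(\sqrt\Gamma+\sqrt2)2^{-j}\big)E_{j+1}+M\Delta_n^{1/4},\qquad0\le j<J.$$
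The product of the first $j$ coefficients is at most $M\sigma^j$, uniformly in $j$. Also $E_J\le M$ by (12). Hence
$$\|A_n\|=E_0\le M\sigma^J+M\Delta_n^{1/4}.$$
Since $\sigma^J=(2^J)^{-\nu}$ and $2^J>\frac1{28}\log_2(1/\Delta_n)$, the claim follows. Together with (12), it proves the theorem. □

### 3.2. The lower bound

We isolate the property of the extragradient step that a nonexpansive mapping can exploit. Fix $\mu,\eta,\tau_1$, and let $\mathcal K$ be a separable infinite-dimensional Hilbert space.

**Definition 1.** Let $F_0$ be monotone and Lipschitz continuous on a Hilbert space $\mathcal H_0$, let $C_0\subset\mathcal H_0$ be closed and convex, and suppose that $0\in\mathrm{VI}(C_0,F_0)$. The pair $(C_0,F_0)$ has *gain* $\rho\in(0,1)$ if there are $c>0$ and bounded linear maps $W,Z:\mathbb R\oplus\mathcal K\to\mathcal H_0$ such that:

(i) $\|Z(s,y)\|^2=\|W(s,y)\|^2-s^2+\|y\|^2$ for all $(s,y)$;

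(ii) if $0\le s\le1$, $\|y\|=\rho s$, $w_n=W(s,y)$ and $\tau_n=\tau_1$, then Step 2 gives $z_n=Z(s,y)$, $\tau_{n+1}=\tau_1$ and $\|w_n-t_n\|\ge cs$.

Such a step removes an amount $s^2$ of squared norm in one direction and returns $\rho^2s^2$ in others. We shall build $T$ from *cells*. A cell with parameter $h$ can store squared norm for about $h^{-2}$ iterations and release it within about $h^{-1}$ iterations. Each release passes through the extragradient step and fills the next cell. This replaces the duration of the release by its square root, at the cost of a factor $\rho$ in norm. After about $\log_2\log n$ rounds, the duration is bounded.

Let $\mathcal G$ be the complex $L^2$ space of the standard Gaussian measure on $\mathbb R$. For $0<h\le1$, define unit vectors $\psi_k^h(\omega)=e^{\mathrm ikh\omega}$. They satisfy
$$\langle\psi_i^h,\psi_j^h\rangle=e^{-h^2(i-j)^2/2}.$$
We omit $h$ when it is clear.

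**Lemma 6.** *Let $q_k\in[1-3h,1]$ satisfy $|q_i-q_j|\le4h^2|i-j|$, and put $\phi_k=q_k\psi_{k+1}-\psi_k$. Then*
$$\|f\phi_i-f'\phi_j\|\le16h\|f\psi_i-f'\psi_j\|,\quad\forall f,f'\ge0.$$

**Proof.** Put $m=\min\{1,h|i-j|\}$. Then $m/\sqrt2\le\|\psi_i-\psi_j\|\le\sqrt2m$ and $\|\phi_k\|\le4h$. The three terms in
$$\phi_i-\phi_j=(q_i-q_j)\psi_{i+1}+(q_j-1)(\psi_{i+1}-\psi_{j+1})+(e^{\mathrm ih\omega}-1)(\psi_i-\psi_j)$$
have norms at most $4hm$, $3\sqrt2hm$ and $2hm$. For the last bound we used that the second and fourth Gaussian moments are $1$ and $3$. Hence $\|\phi_i-\phi_j\|\le15h\|\psi_i-\psi_j\|$, and
$$\|f\phi_i-f'\phi_j\|\le4h|f-f'|+15h\sqrt{ff'}\,\|\psi_i-\psi_j\|.$$
Since $\|f\psi_i-f'\psi_j\|^2=(f-f')^2+ff'\|\psi_i-\psi_j\|^2$, the Cauchy–Schwarz inequality completes the proof. □

Put $\kappa=(1-\beta)/\beta$. Given pairs of vectors $(\xi_k,\xi_k^+)$, define $\hat\xi_k$ by $\xi_k^+=(1-\beta)\xi_k+\beta\hat\xi_k$, and set
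$$\begin{aligned}\mathcal E_{ij}(\xi)&:=\beta\big(\|\hat\xi_i-\hat\xi_j\|^2-\|\xi_i-\xi_j\|^2\big)\\&=\|\xi_i^+-\xi_j^+\|^2-\|\xi_i-\xi_j\|^2+\kappa\|(\xi_i^+-\xi_i)-(\xi_j^+-\xi_j)\|^2.\end{aligned}\tag{14}$$

A cell is specified by an integer $n^*$ and a number $h\in(0,1/6]$ with $d:=512\kappa h^2\le h$. Its coefficients are
$$\gamma_k=\tfrac12\log\tfrac1h+h\max\{n^*-k,0\},\qquad q_k=\sqrt{1-d}\,\tanh\gamma_k,\qquad\bar q_k=\frac{\sqrt{1-d}}{\cosh\gamma_k}.$$
Since $1-\tanh\gamma\le2h$ and $\cosh^{-2}\gamma\le4h$ for $\gamma\ge\frac12\log\frac1h$, the sequence $\{q_k\}$ satisfies the assumptions of Lemma 6. Moreover,
$$q_k^2+\bar q_k^2=1-d,\qquad \bar q_k\le2\sqrt h,\qquad 1\le\bar q_{k+1}/\bar q_k\le e^h.$$

**Lemma 7.** *Given a cell and arbitrary numbers $f_k\ge0$ (contents) and $\iota_k\ge0$ (inputs), put*
$$g_k=\bar q_kf_k,\quad f_k^+=\sqrt{q_k^2f_k^2+\iota_k^2},\quad e_k=f_k^+-q_kf_k,\quad\xi_k=f_k\psi_k,\quad\xi_k^+=f_k^+\psi_{k+1}.$$
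*We call $g_k$ the output. Then*
$$\mathcal E_{ij}(\xi)\le-(g_i-g_j)^2+\|\iota_i\psi_i-\iota_j\psi_j\|^2+4\kappa(e_i^2+e_j^2).$$

**Proof.** Let $c=\langle\psi_i,\psi_j\rangle$. Since $\cosh x\le e^{x^2/2}$, we have $c\cosh(\gamma_i-\gamma_j)\le1$. Equivalently,
$$cq_iq_j+\bar q_i\bar q_j\ge(1-d)c.$$
Also $f_i^+f_j^+\ge q_iq_jf_if_j+\iota_i\iota_j$. Expanding the squares and using these two inequalities, we get
$$\|\xi_i^+-\xi_j^+\|^2\le(1-d)\|\xi_i-\xi_j\|^2-(g_i-g_j)^2+\|\iota_i\psi_i-\iota_j\psi_j\|^2.$$
Next, $\xi_k^+-\xi_k=f_k\phi_k+e_k\psi_{k+1}$. By Lemma 6, the last term of (14) is at most $d\|\xi_i-\xi_j\|^2+4\kappa(e_i^2+e_j^2)$. Adding the two estimates proves the lemma. □

**Theorem 2.** *Fix $\tau_1>0$ and parameters satisfying Condition 3. Suppose that $(C_0,F_0)$ has gain $\rho$, and let $\nu'>\log_2(1/\rho)$. Put $\mathcal H=\mathcal H_0\oplus\ell^2$, $C=C_0\times\ell^2$ and $F=(F_0,0)$. Then there are a mapping $T$ and starting points $x_0=x_1$ such that Conditions 1 and 2 hold, Algorithm 1 has $\tau_n=\tau_1$ for all $n$, and*
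$$\limsup_{n\to\infty}\,(\log n)^{\nu'}\|x_n-P_C(x_n-Fx_n)\|=\infty.\tag{15}$$

**Proof.** We prescribe the trajectory first and obtain $T$ from Lemma 2. Choose $0<\rho_2<\rho_1<\rho$ with $\log_2(1/\rho_2)<\nu'$, and then $P\ge1$ with $\rho_1^2(1-3e^{-P})>\rho_2^2$. Two small numbers $0<h_*<\bar h<1$ are fixed below, first $\bar h$ and then $h_*$. Constants in $O(\cdot)$ do not depend on them. The meaning of "large $k$" and the positive constants denoted by $c$ may depend on them.

For each integer $l$ with $2^{-l}\le h_*$, we form a chain consisting of one *source* followed by $J=\lceil\log_2l\rceil$ cells. Put $N=2^l$ and
$$h_0=1/N,\qquad h_m=\sqrt{h_*h_{m-1}}\quad(1\le m\le J).$$
Then $h_0\le\dots\le h_J\le h_*$, and $h_J=h_*(h_0/h_*)^{2^{-J}}\ge h_*/2$.

Let $I_0=\{N,\dots,2N-1\}$, and let $I_1,\dots,I_J$ be the consecutive integer intervals that follow it, with $|I_m|=2\lceil P/h_m\rceil$. The $m$th cell has parameters $h_m$ and $n^*=\min I_m+\lceil P/h_m\rceil$.

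Put $\chi_l=\chi/\log_2l$ if $l$ is a power of $2$, and $\chi_l=\chi/l$ otherwise. Choose $\chi>0$ so that $\sum_l\chi_l^2\le\beta$. The source of chain $l$ is the scalar system
$$f_1=\chi_l,\quad f_k^+=\Big(1-\frac\beta N\Big)f_k,\quad f_{k+1}=\alpha_k\chi_l+(1-\alpha_k)f_k^+,\quad g_k=\sqrt{\beta/N}\,f_k,$$
with $\xi_k=f_k$, $\xi_k^+=f_k^+$ and $\iota_k=e_k=0$. Since $\hat\xi_k=(1-1/N)\xi_k$, a source satisfies
$$\mathcal E_{ij}(\xi)\le-(g_i-g_j)^2.\tag{16}$$

Each cell starts from $f_1=0$ and evolves by $f_{k+1}=(1-\alpha_k)f_k^+$. Its input $\iota_k$ is $\rho_1$ times the output, at time $k$, of its predecessor in the chain.

Let $\mathbf f_k,\mathbf f_k^+,\mathbf g_k,\mathbf e_k,\boldsymbol\iota_k$ list these numbers over all sources and cells, with the $\ell^2$ norm. Every source and cell satisfies $(f_k^+)^2+g_k^2\le f_k^2+\iota_k^2$, and $\|\boldsymbol\iota_k\|\le\rho_1\|\mathbf g_k\|$. Thus $\|\mathbf f_k^+\|\le\|\mathbf f_k\|$, and induction gives
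$$\|\mathbf g_k\|\le\|\mathbf f_k\|\le\sqrt\beta.\tag{17}$$
A source satisfies $\chi_l(1-\beta/N)^{k-1}\le f_k\le\chi_l$, so its output obeys $g_k^2\ge\beta\chi_l^2/(256N)$ on $I_0$. In particular,
$$\|\mathbf g_k\|^2\ge\frac c{k\log^2k}\quad\text{for large }k.\tag{18}$$
The rest of the proof consists of four claims.

**Claim 1.** *If $h_*$ is small, then $\limsup_n(\log n)^{\nu'}\|\mathbf g_n\|=\infty$.*

Fix a chain. Let $G_m$ be the sum over $I_m$ of the squared outputs of its $m$th member, the source being member $0$. Then $G_0\ge\beta\chi_l^2/256$.

For the $m$th cell, the bounds $e^{-2\gamma}\le\cosh^{-2}\gamma\le4e^{-2\gamma}$ give
$$\prod_{k<\min I_m}\tanh^2\gamma_k\ge1-2e^{-2P},\qquad\prod_{k\in I_m}\tanh^2\gamma_k\le e^{-P}.$$
Its damping satisfies $d\,|I_{m-1}\cup I_m|\le512\kappa h_m^2\cdot8P/h_{m-1}=O(h_*)$.

Unroll the recursion $f_{k+1}^2=(1-\alpha_k)^2(q_k^2f_k^2+\iota_k^2)$. An input $\iota_k^2$ with $k\in I_{m-1}$ contributes to $g_i^2$, for $i\in I_m$, at least
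$$\iota_k^2\,\Pi_m\,(1-O(h_*))\,(1-\tanh^2\gamma_i)\prod_{k<j<i}\tanh^2\gamma_j,\qquad\Pi_m:=\prod_{j\in I_{m-1}\cup I_m}(1-\alpha_j)^2.$$
The sum over $i\in I_m$ telescopes. For small $h_*$ we obtain
$$G_m\ge\rho_1^2(1-3e^{-P})(1-O(h_*))\Pi_mG_{m-1}\ge\rho_2^2\,\Pi_mG_{m-1}.$$

Since $\sum_{m\ge1}|I_m|\le4PJ\sqrt{N/h_*}$, all the intervals lie in $[N,3N]$ when $l$ is large. As $\alpha_k=O(1/k)$, it follows that $\prod_m\Pi_m\ge c$. Also $|I_J|\le8P/h_*$. Thus, if $l$ is a large power of $2$, some $n\in[2^l,3\cdot2^l]$ satisfies
$$\|\mathbf g_n\|\ge c\,\chi_l\rho_2^J=c\,\chi\,\frac{l^{-\log_2(1/\rho_2)}}{\log_2l}.$$
This proves the claim.

**Claim 2.** *If $h_*$ is small, then for large $k$,*
$$\|\mathbf g_{k+1}-\mathbf g_k\|\le6\sqrt{h_*}\,\|\mathbf g_k\|,\qquad\|\mathbf e_k\|=O(h_*^{1/8})\|\mathbf g_k\|.\tag{19}$$

For a cell, $g_{k+1}=(1-\alpha_k)\bar q_{k+1}(q_kf_k+e_k)$ and $0\le e_k\le\iota_k$. Hence
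$$|g_{k+1}-g_k|\le(\alpha_k+3h_*)g_k+2\sqrt{h_*}\,\iota_k.$$
For a source, $|g_{k+1}-g_k|\le(\alpha_k+h_*)g_k+\alpha_k\chi_l$. By (18), $\alpha_k=o(\|\mathbf g_k\|)$, and the first estimate follows.

For the second estimate, let $r=\lceil h_*^{-1/4}\rceil$, and let $\bar\iota_k$ be the mean of $\iota_{k-r},\dots,\iota_{k-1}$. For small $h_*$ and large $k$, the recursion shows that every cell satisfies
$$f_k^2\ge\frac12\sum_{i=k-r}^{k-1}\iota_i^2\ge\frac r2\,\bar\iota_k^{\,2}.$$
The function $\iota\mapsto\sqrt{q_k^2f_k^2+\iota^2}-q_kf_k$ is $1$-Lipschitz. When $f_k>0$ it is at most $\iota^2/f_k$, because $q_k\ge1/2$. When $f_k=0$ we have $\bar\iota_k=0$. In both cases,
$$e_k\le|\iota_k-\bar\iota_k|+\sqrt{2/r}\;\bar\iota_k.$$
By the first estimate, $\|\mathbf g_i-\mathbf g_k\|=O(h_*^{1/4})\|\mathbf g_k\|$ for $k-r\le i\le k$. Taking $\ell^2$ norms proves the second estimate.

We now assemble the trajectory. Identify $\mathcal K$ with a direct sum of copies of $\mathcal G$, one for each source and cell. Let $Y_k\in\mathcal K$ have components $g_k\psi_k^{\bar h}$, so that $\|Y_k\|=\|\mathbf g_k\|$. Put
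$$X_k=\beta^{-1/2}W(\|Y_k\|,\rho Y_k),\qquad X_k^+=X_{k+1}/(1-\alpha_k).$$
Let $\boldsymbol\xi_k$ and $\boldsymbol\xi_k^+$ list the states of all sources and cells.

One more scalar coordinate will handle the first iterations. With $\zeta_1>0$ to be chosen, put $\zeta_k^+=(1-\beta)\zeta_k$ and $\zeta_{k+1}=(1-\alpha_k)\zeta_k^+$. Note that $\hat\zeta_k=0$. The space of the pairs $(\boldsymbol\xi,\zeta)$ is identified with $\ell^2$.

Let $p\in\mathcal H$ have coordinate $-\chi_l$ at the source of chain $l$, and zero elsewhere. Then $p\in\mathrm{VI}(C,F)$. Define
$$w_k=p+(X_k,\boldsymbol\xi_k,\zeta_k),\qquad w_k^+=p+(X_k^+,\boldsymbol\xi_k^+,\zeta_k^+).$$
By construction, $w_{k+1}=(1-\alpha_k)w_k^+$. By (17) and Definition 1(ii), Step 2 applied to $w_k$ keeps the step size and gives
$$z_k=p+\big(\beta^{-1/2}Z(\|Y_k\|,\rho Y_k),\boldsymbol\xi_k,\zeta_k\big),\qquad\|w_k-t_k\|\ge c\|\mathbf g_k\|.\tag{20}$$

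We also allow the index $\infty$, at which all contents, inputs, outputs and states vanish. Thus $w_\infty=z_\infty=\hat w_\infty=p$. Lemmas 6 and 7 and (16) apply to this index, since they allow zero values.

**Claim 3.** *The numbers $\bar h$ and $h_*$ can be chosen so that, for all large distinct $i,j\le\infty$,*
$$\|\hat w_i-\hat w_j\|^2\le\|z_i-z_j\|^2-c(\|\mathbf g_i\|^2+\|\mathbf g_j\|^2).\tag{21}$$
*Neither $c$ nor the threshold for $i,j$ depends on $\zeta_1$.*

Put $R=\|Y_i-Y_j\|$. Since $i\ne j$,
$$R^2\ge(1-e^{-\bar h^2/2})(\|\mathbf g_i\|^2+\|\mathbf g_j\|^2)\ge\frac{\bar h^2}4(\|\mathbf g_i\|^2+\|\mathbf g_j\|^2).\tag{22}$$
Every cell has $h\le\bar h$, so replacing $\psi^h$ by $\psi^{\bar h}$ can only increase the input term in Lemma 7. Sum that lemma and (16) over all cells and sources. With (19) and (22), this gives
$$\mathcal E_{ij}(\boldsymbol\xi)\le-\|\mathbf g_i-\mathbf g_j\|^2+\big(\rho_1^2+O(h_*^{1/4}/\bar h^2)\big)R^2.$$

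Let $Y_k'$ have components $g_k(\psi_{k+1}^{\bar h}-\psi_k^{\bar h})$. By (19), for large $k$,
$$\|X_k^+-X_k-\beta^{-1/2}W(0,\rho Y_k')\|=O(\sqrt{h_*})\|\mathbf g_k\|.$$
Lemma 6 with $q_k=1$ gives $\|Y_i'-Y_j'\|\le16\bar hR$. Also $\|X_i-X_j\|=O(R)$. Hence, when $\sqrt{h_*}\le\bar h$, (14) and (22) yield
$$\mathcal E_{ij}(X)\le O(\bar h+\sqrt{h_*}/\bar h)R^2.$$

Finally, $\mathcal E_{ij}(\zeta)\le0$, and Definition 1(i) gives
$$\beta\big(\|z_i-z_j\|^2-\|w_i-w_j\|^2\big)=\rho^2R^2-(\|\mathbf g_i\|-\|\mathbf g_j\|)^2.$$
Combining these estimates, we obtain
$$\beta\big(\|z_i-z_j\|^2-\|\hat w_i-\hat w_j\|^2\big)\ge\big(\rho^2-\rho_1^2-O(\bar h+h_*^{1/4}/\bar h^2)\big)R^2.$$
Choose $\bar h$ and then $h_*$ so small that the coefficient is positive and Claims 1 and 2 hold. Then (22) gives (21).

**Claim 4.** *For a suitable $\zeta_1$, the sequence $\{w_k\}$ is generated by Algorithm 1 with a nonexpansive $T$ satisfying $Tp=p$.*

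Put $x_0=x_1=w_1$. The function $r\mapsto r+\min\{\theta r,\epsilon_k\}$ maps $[0,\infty)$ onto itself. We can therefore choose $x_2,x_3,\dots$ successively, with $x_k$ on the segment $[x_{k-1},w_k]$, so that Step 1 returns $w_k$. Then $\|x_k-w_k\|\le\epsilon_k$.

Step 3 returns $x_{k+1}$ exactly when $Tz_k=\omega_k$, where
$$\omega_k:=\hat w_k+\frac{x_{k+1}-w_{k+1}}{\beta_k}.$$
Put $\omega_\infty=p$. The sequences $\{\hat w_k\}$ and $\{\omega_k\}$ are bounded, and $\|\omega_k-\hat w_k\|=O(k^{-2})$. These bounds do not depend on $\zeta_1$. By (18) and (21), there is $k_0$, independent of $\zeta_1$, such that
$$\|\omega_i-\omega_j\|\le\|z_i-z_j\|\tag{23}$$
whenever $k_0\le i<j\le\infty$.

If $i<k_0$ and $i<j\le\infty$, then $\|z_i-z_j\|\ge\zeta_i-\zeta_j\ge\beta\zeta_{k_0}$. So (23) holds for these pairs too, once $\zeta_1$ is large enough. Lemma 2 now provides a nonexpansive $T$ with $Tz_k=\omega_k$ for all $k\le\infty$. This proves the claim.

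By (20), Lemma 1 and $\|x_n-w_n\|\le\epsilon_n$,
$$\|x_n-P_C(x_n-Fx_n)\|\ge c\|\mathbf g_n\|-O(n^{-2}).$$
Thus (15) follows from Claim 1. □

## 4. Examples

It remains to exhibit pairs $(C_0,F_0)$ that have a gain. In both examples, $F_0$ acts by one linear operator at $w_n$ and by another at $t_n$. The next lemma joins the two operators without losing monotonicity.

**Lemma 8.** *Let $S_0,S_1$ be $c$-strongly monotone linear operators on a Hilbert space $\mathcal X$, with $c>0$ and norms at most $\Lambda$. There are $M>0$ and $G:\mathcal X\times\mathbb R\to\mathcal X$ such that:*

*(a) $G(x,0)=S_0x$, and $G(x,r)=S_1x$ whenever $r\ge M\|x\|$;*

*(b) $G(\cdot,r)$ is $\frac c2$-strongly monotone and $2\Lambda$-Lipschitz continuous, and $G(x,\cdot)$ is $\frac c2$-Lipschitz continuous.*

**Proof.** Let $\varphi(s)=\min\{1,\frac c{4\Lambda}\log(1+\max\{s,0\})\}$. Put $G(0,r)=0$ and
$$G(x,r)=S_0x+\varphi(r/\|x\|)(S_1-S_0)x,\qquad x\neq 0.$$
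Then (a) holds with $M=e^{4\Lambda/c}$. The Lipschitz bound in $r$ holds because $\varphi$ is $\frac c{4\Lambda}$-Lipschitz. If $0<\|x'\|\le\|x\|$, then
$$|\varphi(r/\|x\|)-\varphi(r/\|x'\|)|\le\frac c{4\Lambda}\log\frac{\|x\|}{\|x'\|}\le\frac c{4\Lambda}\frac{\|x-x'\|}{\|x'\|}.$$
So $G(x,r)-G(x',r)$ differs from a convex combination of $S_0(x-x')$ and $S_1(x-x')$ by at most $\frac c2\|x-x'\|$. The same is true when $x'=0$. This proves (b). □

Replacing $F_0$ by $F_0/\tau_1$ at the end, we may assume that $\tau_1=1$. We take $\mathcal K=\ell^2(\mathbb C)$ and omit the index $n$.

**Example 1** (every gain $\rho\in(0,\sigma)$, on a half-space). Let $\mathcal X=\mathbb C\oplus\mathcal K$, $\mathcal H_0=\mathcal X\oplus\mathbb R$ and $C_0=\mathcal X\times[0,\infty)$. Put $k_1=(1+\lambda)/2$ and $k_2=(1-\lambda)/2$.

For $\varepsilon\ge0$, let $S_0$ be multiplication by $\varepsilon+\mathrm i$. Let $S_1$ multiply the $j$th component of $\mathcal X$ by $s_j$, where
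$$s_j=\varepsilon+\frac{\mathrm i\eta k_j}{1+\mathrm ik_j},\qquad j=1,2.$$
Both operators are $\varepsilon$-strongly monotone. Put $m_j=1-(\varepsilon+\mathrm i)(1-s_j/\eta)$. At $\varepsilon=0$,
$$1-|m_1|^2=\frac\lambda{1+k_1^2},\qquad|m_2|^2-1=\frac\lambda{1+k_2^2}.$$
For small $\varepsilon$ we may therefore set $c_1=(1+\varepsilon^2-|m_1|^2)^{-1/2}$, $c_2=(|m_2|^2-1)^{-1/2}$ and
$$W(s,y)=(c_1s,\,c_2y,\,\varepsilon c_1s),\qquad Z(s,y)=(m_1c_1s,\,m_2c_2y,\,0).$$
These maps satisfy Definition 1(i).

Let $0\le s\le1$, $\|y\|=\rho s$ and $x=(c_1s,c_2y)$. In $\mathcal X$, put $u=S_1x/\eta$, $t=x-u$ and $v=u-S_0t$. Since $S_1x-S_0t=v-(1-\eta)u$, identity (5) gives
$$2\langle S_1x-S_0t,v\rangle-\mu(\|u\|^2+\|v\|^2)=(1+\delta)\|b\|^2-(1-\delta)\|a\|^2.\tag{24}$$
This quantity equals $s^2$ times a continuous function of $\varepsilon$ alone.

At $\varepsilon=0$, the components satisfy $u_j=\mathrm ik_jt_j$ and $v_j=\mathrm i(k_j-1)t_j$. Hence $a=(\mathrm i\sqrt\lambda\,t_1,0)$ and $b=(0,-\mathrm i\sqrt\lambda\,t_2)$, so that $\|a\|=s$ and $\|b\|=\rho s$. Since $\rho<\sigma$, we can fix $\varepsilon>0$ so small that (24) is nonpositive.

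Take $G$ from Lemma 8 and define
$$F_0(x,r)=\big(G(x,M_1r),\ M_2r+M_3\big).$$
Choose $M_1$ so that $M_1\varepsilon c_1\ge M(c_1^2+\rho^2c_2^2)^{1/2}$. Then choose $M_2\ge\varepsilon M_1^2/8$ and $M_3>\varepsilon c_1$. The operator $F_0$ is Lipschitz continuous. It is monotone because, by Lemma 8(b),
$$\langle F_0(x,r)-F_0(x',r'),(x-x',r-r')\rangle\ge\tfrac\varepsilon2\|x-x'\|^2-\tfrac{\varepsilon M_1}2\|x-x'\||r-r'|+M_2|r-r'|^2\ge0.$$
Also $0\in\mathrm{VI}(C_0,F_0)$.

Apply Step 2 to $w=W(s,y)$. The $\mathcal X$-component of $F_0w$ is $S_1x$, and the last coordinate of $w-F_0w/\eta$ is negative. So the first projection is $(t,0)$, and the half-space in Step 2 is $C_0$. The last coordinate of $w-F_0(t,0)$ is also negative, so
$$z=(x-S_0t,0)=Z(s,y).$$
Since $z-(t,0)=(v,0)$ and (24) is nonpositive, rule (4) keeps the step size. Finally, $\|w-(t,0)\|\ge\varepsilon c_1s$. Thus $(C_0,F_0)$ has gain $\rho$.

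**Example 2** (a positive gain, without constraints and with a small Lipschitz constant). Let $C_0=\mathcal H_0=\mathbb C\oplus\mathcal K$, and let $\varepsilon>0$ be small. Apply Lemma 8 on $\mathcal K$ to $S_0=\varepsilon^3I$ and $S_1=(\varepsilon^3+\mathrm i\varepsilon)I$, with $c=\varepsilon^3$ and $\Lambda=2\varepsilon$. Put
$$F_0(x_1,x_2)=\big(\varepsilon(1-\mathrm i)x_1,\ G(x_2,\operatorname{Im}x_1)\big).$$
The first component is $\varepsilon$-strongly monotone in $x_1$. By Lemma 8(b), $F_0$ is therefore monotone, with Lipschitz constant $O(\varepsilon)$. Also $F_00=0$. For small $\varepsilon$, rule (4) never changes the step size, by Lemma 3.

Let $w=(w_1,w_2)$ with $w_1\ge0$ real. Then
$$t=\big((1-\varepsilon(1-\mathrm i)/\eta)w_1,\ (1-\varepsilon^3/\eta)w_2\big).$$
If $M\|w_2\|\le\varepsilon w_1$, then $\operatorname{Im}t_1\ge M\|t_2\|$. In that case $z=(m_1w_1,m_2w_2)$, where
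$$m_1=1-\varepsilon(1-\mathrm i)\Big(1-\frac{\varepsilon(1-\mathrm i)}\eta\Big),\qquad m_2=1-(\varepsilon^3+\mathrm i\varepsilon)\Big(1-\frac{\varepsilon^3}\eta\Big).$$
For small $\varepsilon$,
$$|m_1|^2=1-2\varepsilon+O(\varepsilon^2)<1,\qquad |m_2|^2=1+\varepsilon^2+O(\varepsilon^3)>1.$$
Put $c_j=\big|1-|m_j|^2\big|^{-1/2}$, $W(s,y)=(c_1s,c_2y)$ and $Z(s,y)=(m_1c_1s,m_2c_2y)$. For $w=W(s,y)$ with $s\ge0$, we have $\|w-t\|\ge\varepsilon c_1s$. Hence Definition 1 holds for every $\rho\in(0,1)$ with $Mc_2\rho\le\varepsilon c_1$.

Applying Theorem 2 to these two examples gives the following result.

**Theorem 3.** *Let $\mathcal H$ be separable and infinite-dimensional. Fix $\tau_1>0$ and parameters satisfying Condition 3.*

*(a) For every $\nu'>\nu$, there are a half-space $C$, mappings $F,T$ satisfying Conditions 1 and 2, and starting points for which $\tau_n\equiv\tau_1$ and (15) holds. Thus the exponent in Theorem 1 is optimal.*

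*(b) For every $L>0$, there are $\nu'<\infty$, mappings $F,T$ satisfying Conditions 1 and 2 with this $L$ and $C=\mathcal H$, and starting points for which $\tau_n\equiv\tau_1$ and (15) holds. In particular, $\mathrm{res}(x_n)$ is not $O(n^{-c})$ for any $c>0$.*

**Remark 1.** We close with some consequences and limitations.

1. For fixed $\mu$, the exponent (2) is strictly increasing in $\eta\in(\mu,1]$. It tends to $0$ as $\eta\downarrow\mu$ and equals $\frac12\log_2\frac{2-\mu}\mu$ at $\eta=1$. For $\mu=0.1$, it is about $1.17$ at $\eta=0.4$ and about $2.12$ at $\eta=1$. Equal step sizes are therefore best in the worst case. This does not contradict the experiments in [6], which concern particular problems with $T=I$.

2. The exponent does not depend on $\beta$, $\{\alpha_n\}$, $\theta$ or $\{\epsilon_n\}$. Within Condition 3, neither anchoring nor inertia improves it. In contrast, (12) shows that $\min_{n/2\le k\le n}\mathrm{res}(x_k)=O(n^{-1/2})$. Returning the iterate of smallest residual thus restores a polynomial guarantee.

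3. When $C=\mathcal H$, $\eta=1$, $\alpha_n=\theta=0$ and $\tau_1L\le\mu$, Algorithm 1 coincides with (1) and with the common solution method of [3]. By Theorem 3(b), neither method has a polynomial last-iterate rate under Conditions 1 and 2.

4. Example 1 uses a large Lipschitz constant that rule (4) does not detect. Under the additional restriction $\tau_1\le\mu/L$, Theorems 1 and 3(b) place the worst case between two powers of $\log n$, but they do not determine the exponent. We also do not know whether the step size term can be removed from $\Delta_n$.

5. The examples are infinite-dimensional. Their operators are monotone on the whole space, but they are not claimed to have the sequential weak continuity that [6] assumes in the pseudomonotone setting.
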